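# The logarithmic estimation error as the information term of Explicit dual Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit dual Model Predictive Control plans open-loop controls and adds an information term to the cost to make up for the missing feedback. This paper asks which estimation error that term should be. For discounted problems with costs normalised to $[0,1]$, it is shown that the logarithmic error with weight $\lambda$ turns the open-loop problem into a lower bound on the optimal dual control problem, up to $4/\lambda$. The constant depends neither on the system nor on the horizon. For deterministic dynamics with $n$ possible initial states and a noisy sensor, the resulting controller, run with the exact filter, is $\epsilon$-optimal at all but $O(T\log n/\epsilon^2)$ steps in expectation, where $T$ is the effective horizon. Then, for small $\epsilon$ and $T\ge2$, it is shown that no estimation error chosen independently of the system has a better worst-case order, and that every Mean Square Error has order at least $Tn/\epsilon^2$. Finally, the results are applied to Terrain-aided navigation, including a model with small process noise.

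## 1 Introduction

When a system is only partially observed, its controls determine both where it goes and what will be known about it. An optimal policy exploits this *dual effect* [1], but computing one requires an optimisation over feedback laws on a space of probability measures. Explicit dual Model Predictive Control (MPC) optimises instead over open-loop sequences, adds a measure of information to the cost, and plans again after each observation. See [2] for a survey. Two questions arise about this practice.

First, one has to choose the information term. Houska et al. [3] derive one from a local expansion of the loss of optimality. Flayac, Dahia, Hérissé and Jean [4] propose a global interpretation. They show that a joint estimation and control problem reduces to a control problem whose cost contains the optimal estimation error $\tilde g^e_*$, with the Mean Square Error (MSE) as the main example. They view empirical information terms as approximations of $\tilde g^e_*$ and suggest looking for better approximations. However, their reduction is carried out over feedback policies, while the information term is used over open-loop sequences. It is therefore natural to ask whether the exact error $\tilde g^e_*$ would be a good information term and, if not, whether the error of some other estimation problem would be.

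Secondly, one would like to compare the resulting controller with the optimal one. The classical guarantee only compares replanning with the best open-loop sequence [5]. Performance gaps and belief-space MPC under control-dependent observations are studied in [6, 7]. Comparisons with the optimal policy are known in several neighbouring settings. For noiseless tests and finitely many hypotheses, repeated open-loop tours identify the hypothesis within a polylogarithmic factor of the optimal cost [8, 9]. For noisy tests without dynamics, greedy information maximisation has a guarantee that depends on the noise channel [10]. In finite Markov decision processes with Dirichlet priors, an exploration bonus gives a policy that is nearly Bayes-optimal at all but polynomially many steps [11]. This is extended to hidden parameters in [12], in terms of a model-dependent sample complexity. These last two works plan over state feedbacks with a frozen belief. Finally, mutual information is used as a bonus in information-directed sampling [13, 14], where the benchmark knows the parameter and the constants depend on the structure of the model. To the best of our knowledge, no comparison between open-loop planning and optimal dual control is available with a constant independent of the system, the sensor and the horizon.

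In this paper, such a comparison is proved for bounded costs. We show that any feedback policy can be imitated by a random open-loop plan, with an error in total variation of at most four times the square root of the information collected *by that plan*. Mutual information is the reduction of the optimal estimation error for the logarithmic loss, so this loss gives a valid information term whatever the bounded estimation loss of the original problem.

For deterministic dynamics with $n$ possible initial states, it follows that the corresponding MPC is more than $\epsilon$ from optimal during at most $32\,T\log n/\epsilon^2$ steps in expectation. Here $T=1/(1-\alpha)$ and $\alpha$ is the discount factor. For small $\epsilon$ and $T\ge 2$, this order is the best possible among estimation errors fixed independently of the system, whereas an MSE term gives at least order $Tn/\epsilon^2$. The exact MSE term can need order $n$ steps even when the MSE is the only objective. Throughout, the filter is exact, and the computational cost of the open-loop problem is not addressed.

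Section 2 fixes notations and Section 3 recalls the control problem of [4]. Section 4 contains the comparison between feedback policies and open-loop plans, and Section 5 applies it to MPC. Section 6 gives the lower bounds. Section 7 treats Terrain-aided navigation. The longer proofs are in the appendices.

## 2 Notations

All spaces are Borel subsets of Euclidean spaces, or countable products of such sets. We write $\langle\mu,f\rangle$ for the integral of $f$ with respect to $\mu$, $y_{1:k}$ for $(y_1,\dots,y_k)$, and $t^+$ for $\max(t,0)$. Logarithms are natural. Shannon entropy is denoted by $\mathrm{Ent}$ and mutual information by $\mathsf I(\cdot\,;\cdot)$. The total variation distance is
$$d_{TV}(P,P')=\sup_{0\le F\le1}\langle P-P',F\rangle .$$
Policies and selections of minimisers are assumed measurable, and optimal estimators are assumed to exist.

## 3 Elements of estimation and dual control

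### 3.1 Setup

We consider the system
$$X_{k+1}=f(X_k,U_k,\xi_k),\qquad Y_{k+1}=h(X_{k+1},\eta_{k+1}),\qquad X_0\sim\mu_0, \tag{1}$$
where:

- $f$ and $h$ are measurable, and $U_k$ takes values in a set $\mathcal U$;
- $(\xi_k)$ and $(\eta_k)$ are i.i.d. sequences, independent of each other and of $X_0$;
- given $X_k=x$, the observation $Y_k$ has a density $\rho(y,x)$ with respect to a $\sigma$-finite measure $\mathrm dy$.

Any observation at time $0$ is included in $\mu_0$. A *policy* $\pi$ sets $U_k=\pi_k(Y_{1:k})$. A *plan* is a deterministic sequence $u=(u_0,u_1,\dots)$. The optimal filter $\mu_k$ is the law of $X_k$ given $Y_{1:k}$. Expectations under a policy or a plan, from the initial law $\mu$, are written $E^\pi_\mu$ and $E^u_\mu$.

We set $\Xi=(X_0,\xi_0,\xi_1,\dots)$. By (1), $X_k=x_k(\Xi,U_{0:k-1})$ for a measurable function $x_k$.

### 3.2 Optimal control with an estimation-based cost

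Let $g^c(x,u,\xi)\ge0$ be a control cost and $g^e(x,\hat x)\ge0$ an estimation loss. Either may be zero. The next assumption is in force in the whole paper.

**Assumption 3.1.** *One has $g^c+g^e\le1$ and $0<\alpha<1$.*

Following [4], define
$$\tilde g^c(\mu,u)=\langle\mu,E[g^c(\cdot,u,\xi_0)]\rangle,\qquad \tilde g^e_*(\mu)=\min_{\hat x}\langle\mu,g^e(\cdot,\hat x)\rangle .$$
The optimal dual control problem is
$$V(\mu)=\inf_\pi J(\mu,\pi),\qquad J(\mu,\pi)=(1-\alpha)\sum_{k\ge0}\alpha^kE^\pi_\mu\big[\tilde g^c(\mu_k,U_k)+\tilde g^e_*(\mu_k)\big]. \tag{2}$$
With this normalisation, $0\le V\le1$. We call $T=1/(1-\alpha)$ the effective horizon.

### 3.3 The logarithmic estimation error

The information collected by a plan $u$ in $k$ steps is
$$\mathcal I_k(\mu,u)=\mathsf I(\Xi;Y_{1:k})=\mathsf I(X_{0:k};Y_{1:k}),$$
computed under $E^u_\mu$. Its negative is an optimal estimation error. Indeed, let the estimate be a probability density $r$ with respect to the prior law of the trajectory, and let the loss be $-\log r(X_{0:k})$. The best estimate is the posterior density, and its expected loss is $-\mathcal I_k$. Costs of this type are classical [15] and are used for active trajectory estimation in [16].

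Let $\iota(\mu,u_0)$ be the value of $\mathsf I(X_1;Y_1)$ when $X_0\sim\mu$ and $U_0=u_0$. Under any policy, the chain rule gives
$$\mathsf I(\Xi;Y_{1:K})=\sum_{k<K}E^\pi_\mu[\iota(\mu_k,U_k)]. \tag{3}$$

## 4 Open-loop planning and optimal dual control

### 4.1 Formalisation of the explicit problem

For a weight $\lambda>0$, we add the logarithmic error to each stage of (2) and restrict the minimisation to plans:
$$W_\lambda(\mu)=\inf_uL(\mu,u),\qquad L(\mu,u)=J(\mu,u)-\lambda(1-\alpha)\sum_{k\ge0}\alpha^k\mathcal I_k(\mu,u). \tag{4}$$
By (3), this cost is additive along the filter:
$$L(\mu,u)=\sum_{k\ge0}\alpha^kE^u_\mu[\ell(\mu_k,u_k)],\qquad \ell=(1-\alpha)(\tilde g^c+\tilde g^e_*)-\lambda\alpha\,\iota . \tag{5}$$

Problem (4) accounts for the effect of future observations on the filter, but not for their effect on future controls. We want to show that the information term pays for this omission.

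### 4.2 Main result

The idea is to run a policy on fictitious observations that are independent of the system. The controls it produces then form a random plan.

**Theorem 4.1.** *For any system (1), any initial law $\mu$ and any policy $\pi$, there is a random sequence $(\bar Y_k)_{k\ge1}$, independent of $\Xi$, with the following property. Set $\bar U_k=\pi_k(\bar Y_{1:k})$. Then, for every $k\ge0$,*
$$d_{TV}\Big(\mathrm{Law}^\pi(\Xi,Y_{1:k}),\ \mathrm{Law}(\Xi,\bar Y_{1:k})\Big)\le4\sqrt{E\big[\mathcal I_k(\mu,\bar U)\big]} .$$

*Proof.* See Appendix A. ∎

This links the explicit problem to the original one.

**Theorem 4.2.** *Under Assumption 3.1, for every $\mu$ and every $\lambda>0$,*
$$W_\lambda(\mu)-\frac4\lambda\ \le\ V(\mu)\ \le\ \inf_uJ(\mu,u).$$

*Proof.* The second inequality holds because plans are policies. For the first, fix a policy $\pi$ and let $\pi^e_k(Y_{1:k})$ be an optimal estimator under $\pi$. The quantity
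$$g^c(X_k,U_k,\xi_k)+g^e\big(X_k,\pi^e_k(Y_{1:k})\big)$$
is a function $F_k(\Xi,Y_{1:k})$ with values in $[0,1]$.

Take $\bar Y$ from Theorem 4.1. Given $\bar Y$, the mean of $F_k(\Xi,\bar Y_{1:k})$ is the stage cost of the plan $\bar U$ with a constant estimator. This is at least its stage cost with the optimal estimator. Using Theorem 4.1 and $4\sqrt t\le\lambda t+4/\lambda$, we get
$$E[J(\mu,\bar U)]\le J(\mu,\pi)+\frac4\lambda+\lambda(1-\alpha)\sum_{k\ge0}\alpha^kE[\mathcal I_k(\mu,\bar U)].$$
Hence $W_\lambda(\mu)\le E[L(\mu,\bar U)]\le J(\mu,\pi)+4/\lambda$. It remains to take the infimum over $\pi$. ∎

**Remark 4.1.** Pinsker's inequality would give a bound involving the information collected under feedback, which does not appear in (4). Drawing each $\bar Y_j$ from the prior predictive law leads instead to the frozen-belief quantity $\sum_{j\le k}\mathsf I(\Xi;Y_j)$. This can equal $k\,\mathcal I_k$, as when one noiseless measurement is repeated $k$ times.

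We avoid the factor $k$ by drawing $\bar Y_j$ from a consensus of the hypotheses, in which those that have disagreed with the consensus lose their weight. This is a noisy counterpart of the majority-rule map of Koenig et al. [8]. The last step of the proof is a weighted form of the subadditivity of the squared Hellinger distance along a sequential experiment, for which see [17, 18].

## 5 Explicit dual MPC and near-optimal control

### 5.1 Statement of the problem

Fix a tolerance $\delta\ge0$. At time $k$, the *logarithmic MPC* computes a plan $u^*(\mu_k)$ such that
$$L(\mu_k,u^*(\mu_k))\le W_\lambda(\mu_k)+\delta,$$
and applies its first control. Denote this policy by $\pi^{mpc}$. Its loss of optimality at time $k$, and its expected number of $\epsilon$-suboptimal steps, are
$$\Delta_k=J(\mu_k,\pi^{mpc})-V(\mu_k),\qquad N_\epsilon=E\big[\#\{k\ge0:\Delta_k>\epsilon\}\big]. \tag{6}$$
The benchmark is thus the optimal dual controller started from the same knowledge, as in [11, 12].

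### 5.2 Bounds on the loss of optimality

Let $\Gamma_K=\sup_\pi\mathsf I(\Xi;Y_{1:K})$ be the largest amount of information that can be collected from $\mu_0$ in $K$ steps.

**Assumption 5.1.** *There is $C<\infty$ such that $\Gamma_K\le CK$ for all $K\ge1$.*

**Theorem 5.1.** *Under Assumptions 3.1 and 5.1, the logarithmic MPC satisfies, for all $K\ge1$,*
$$\sum_{k<K}E\Big[\Big(\Delta_k-\frac4\lambda-T\delta\Big)^+\Big]\le\lambda\sum_{j\ge0}\alpha^{j+1}\,\Gamma_{K+j}. \tag{7}$$

*Proof.* See Appendix B. ∎

**Corollary 5.2.** *Under Assumption 3.1, suppose that $f$ does not depend on $\xi$ and that $\mu_0$ is discrete with finite entropy. For $\epsilon>0$, take $\lambda=16/\epsilon$ and $\delta\le\epsilon/(4T)$. Then*
$$N_\epsilon\le\frac{32\,T\,\mathrm{Ent}(\mu_0)}{\epsilon^2}.$$
*In particular, $N_\epsilon\le32\,T\log n/\epsilon^2$ if $\mu_0$ is carried by $n$ points.*

*Proof.* Here $\Gamma_K\le\mathrm{Ent}(\mu_0)$, so the right-hand side of (7) is at most $\lambda T\,\mathrm{Ent}(\mu_0)$. Each step with $\Delta_k>\epsilon$ contributes at least $\epsilon/2$ to the left-hand side. Let $K\to\infty$. ∎

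**Remark 5.1.** No observability or controllability is required. The bound does not involve the number of controls or the level of the sensor noise. It limits the number of suboptimal steps but does not say when they occur, so it does not assert near-optimality at time $0$.

When $\mu_0$ is carried by $n$ points, Corollary 5.2 covers the usual finite-horizon MPC. The terms $k\ge H$ of (5) sum to a number in $[-\lambda\alpha^H\log n,\ \alpha^H]$. A minimiser of the first $H$ terms, extended arbitrarily, therefore has tolerance $\alpha^H(1+\lambda\log n)$. It suffices to take
$$H\ge T\log\big(4T(1+\lambda\log n)/\epsilon\big).$$

## 6 Explicit dual control with other estimation errors

### 6.1 A class of systems and information terms

Let $\mathcal M_n$ be the following class of problems. The state is $(\Theta,S_k)$, where $\Theta\in\{1,\dots,n\}$ is an unknown constant with an arbitrary prior. The configuration $S_k$ is a known deterministic function of the past controls. The sets of configurations, controls and observations are finite, $g^c$ takes values in $[0,1]$, and $g^e=0$. As $S_k$ is known, we also write $\mu_k$ for the posterior law of $\Theta$.

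An optimal estimation error for $\Theta$ is an infimum of linear functions of $\mu_k$, and is therefore concave. So let $G$ be any bounded concave function on the probability simplex. It includes its weight, and it may depend on $n$, $\alpha$ and $\epsilon$. The *$G$-MPC* applies at each time the first control of a plan minimising
$$J(\mu,u)+(1-\alpha)\sum_{k\ge0}\alpha^kE^u_\mu[G(\mu_k)]. \tag{8}$$
We define $\Delta_k$ and $N_\epsilon$ for this controller as in (6).

For $G=\lambda\,\mathrm{Ent}$, the cost (8) equals $L(\mu,u)+\lambda\,\mathrm{Ent}(\mu)$, so we recover the logarithmic MPC. We call $G$ an *MSE term* if
$$G(\mu)=\min_{\hat x}\sum_\theta\mu(\theta)\|e_\theta-\hat x\|^2$$
for some points $e_1,\dots,e_n$ of a Euclidean space. This covers every choice of coordinates and of weight.

### 6.2 Lower bounds

In this section, $1/2\le\alpha<1$, $0<\epsilon\le2^{-16}$ and $\beta=2^{12}\epsilon$, so that $\beta\le1/16$.

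Given $s:\{1,\dots,n\}\to\{\pm1\}$, a *reading of $s$ of strength $b$* is an observation $Y\in\{\pm1\}$ with $E[Y\mid\Theta]=b\,s(\Theta)$. Let
$$D_G(\mu,s,b)=G(\mu)-E[G(\mu')]\ge0,$$
where $\mu'$ is the posterior after one such reading from the prior $\mu$. We say that $\mu$ is *$s$-balanced* if $|\langle\mu,s\rangle|\le1/2$.

If $G$ values a reading too little, the controller may never take a useful measurement.

**Lemma 6.1.** *Suppose that $D_G(\mu,s,\beta)<\beta/32$ for some $s$ and some $s$-balanced $\mu$. Then $N_\epsilon=\infty$ for some problem in $\mathcal M_n$.*

*Proof.* See Appendix C. ∎

Otherwise, it can be made to pay for many useless measurements.

**Lemma 6.2.** *Let $s_1(\Theta),\dots,s_d(\Theta)$ be independent uniform signs under a law $\mu_0$, and let $0<b\le1/8$. Suppose that $D_G(\mu,s_i,b)\ge\beta/32$ for every $i$ and every $s_i$-balanced $\mu$ carried by the support of $\mu_0$. Then $N_\epsilon\ge Td/(128b^2)$ for some problem in $\mathcal M_n$.*

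*Proof.* See Appendix D. ∎

**Theorem 6.3.** *Let $n\ge2$, $1/2\le\alpha<1$, $0<\epsilon\le2^{-16}$ and $c=2^{-34}$.*

1. *For every bounded concave $G$, there is a problem in $\mathcal M_n$ on which the $G$-MPC has $N_\epsilon\ge c\,T\log n/\epsilon^2$.*
2. *For every MSE term $G$, there is a problem in $\mathcal M_n$ on which the $G$-MPC has $N_\epsilon\ge c\,Tn/\epsilon^2$.*

*Proof.* We may assume that the hypothesis of Lemma 6.1 fails.

For the first statement, take $d=\lfloor\log_2n\rfloor\ge\frac12\log n$. Identify $2^d$ values of $\Theta$ with $\{\pm1\}^d$. Lemma 6.2 applies to the uniform law on these values, with the coordinate functions and $b=\beta$.

For the second, let $R=\max_{\theta,\theta'}\|e_\theta-e_{\theta'}\|$. For an MSE term, $D_G$ is the mean square displacement of the posterior mean of $e_\Theta$. Let $\mu$ be uniform on $n'=2\lfloor n/2\rfloor$ values, grouped in pairs. Let $s$ take opposite signs within each pair, with orientations chosen independently and uniformly. Then $\langle\mu,s\rangle=0$ and
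$$D_G(\mu,s,\beta)=\beta^2\Big\|\sum_\theta\mu(\theta)s(\theta)e_\theta\Big\|^2 .$$
The average of this quantity over $s$ is at most $\beta^2R^2/(2n')\le\beta^2R^2/n$. Each of its values is at least $\beta/32$, so $R^2\ge n/(32\beta)$.

Now let $\mu_0$ be uniform on two values at distance $R$, and let $s_1$ separate them. Take $b=\beta\sqrt{8/n}\le1/8$. If $\mu$ is carried by these two values and $m=\langle\mu,s_1\rangle\in[-\frac12,\frac12]$, formula (16) of Appendix D gives
$$D_G(\mu,s_1,b)=\frac{R^2}4\,\frac{b^2(1-m^2)^2}{1-b^2m^2}\ge\frac{R^2b^2}8\ge\frac\beta{32}.$$
Lemma 6.2 with $d=1$ yields $N_\epsilon\ge Tn/(1024\beta^2)=c\,Tn/\epsilon^2$. ∎

**Remark 6.1.** In the range of Theorem 6.3, Corollary 5.2 gives
$$c\,\frac{T\log n}{\epsilon^2}\ \le\ \inf_G\ \sup_{\mathcal M_n}N_\epsilon\ \le\ 32\,\frac{T\log n}{\epsilon^2}.$$
The logarithmic error is therefore optimal in $T$, $n$ and $\epsilon$ simultaneously, up to an absolute constant. We have not optimised $c$. The lower bound concerns terms chosen before the system. It does not cover terms built from a particular system, for instance from its value function.

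## 7 An application to Terrain-aided navigation

In Terrain-aided navigation, a drone locates itself by measuring its height above the ground and comparing it with a map $h_M:\mathbb R^2\to\mathbb R^+$.

We first consider the case most favourable to the MSE term, in which $g^c=0$ and the MSE is the only objective. Multiplying the MSE by a positive weight does not change the controller in this case. We use a simplified model. The altitude and the displacements are known exactly, and each control selects a waypoint relative to the unknown starting point.

**Proposition 7.1.** *Let $1/2\le\alpha<1$ and let $n\ge64T$ be even. There is a waypoint model with $n$ possible starting points, a smooth bounded map, bounded sensor noise, $g^c=0$ and $g^e(x,\hat x)=\|x-\hat x\|^2\le1$, such that:*

1. *the MPC that minimises the exact cost $J(\mu_k,u)$ over plans has $N_{1/100}\ge n/8$;*
2. *the logarithmic MPC of Corollary 5.2 has $N_{1/100}=O(T\log n)$.*

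*Proof.* Write $n=2m$ and choose $\tau>0$ with
$$\tau^2m^2<\frac{\alpha(1-\alpha)}{16m}. \tag{9}$$
Since $m\ge64$, this implies $\tau^2m^2<2^{-12}$.

The starting point is $\Theta=(a/4,\tau i)$, with $(a,i)$ uniform on $\{\pm1\}\times\{1,\dots,m\}$. The control $j\in\{0,\dots,m\}$ sends the drone to $\Theta+(\tau j,0)$. All these positions are distinct. Estimates are taken in their convex hull, whose diameter is less than $1$. Choose a smooth bounded map with
$$h_M(a/4+\tau j,\ \tau i)=\begin{cases}i,&j=0,\\ 2+a\,\mathbf 1_{\{i=j\}},&j\ge1.\end{cases}$$
The sensor noise is uniform on $[-1/3,1/3]$, so these integer heights are read exactly. Waypoint $0$ reveals $i$, and waypoint $j\ge1$ reveals $a$ if and only if $j=i$. The second statement follows from Corollary 5.2.

For the first, suppose that the filter is uniform on $\{\pm1\}\times C$, where $C$ is a set of $r\ge1$ indices. Consider a plan that visits $n_k$ distinct waypoints of $C$ in its first $k$ steps. Its expected MSE at time $k$ is $(1-n_k/r)/16$, plus a term in $[0,\tau^2m^2]$ coming from the second coordinate. This holds whether or not the plan visits waypoint $0$.

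Always $n_k\le\min(k,r)$, with equality for a plan that visits $C$ in turn. By (9), any plan with $n_1=0$ is strictly worse than that one. The controller therefore tries a new waypoint $j\ge1$ at each step until it finds $i$.

For $k\le m/2$, it has not found $i$ by time $k$ with probability at least $1/2$. On that event, $r=m-k\ge16T$, and its remaining cost is at least
$$\frac1{16}\Big(1-\frac Tr\Big)\ge\frac{15}{256}.$$
A feedback policy can visit waypoint $0$ and then waypoint $i$, so
$$V(\mu_k)\le\frac{1-\alpha^2}{16}+\tau^2m^2\le\frac{12}{256}+2^{-12}.$$
Thus $\Delta_k>1/100$ on that event. Summing over $k\le m/2$ gives $N_{1/100}\ge m/4$. ∎

In this example, waypoint $0$ is useful because it tells the drone where to look next. An open-loop plan cannot act on that knowledge, so even the exact MSE gives it almost no value.

We now turn to the drone of [4], with Gaussian sensor noise in place of bounded noise. The state consists of a position $x\in\mathbb R^3$ and a velocity $v\in\mathbb R^3$, and
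$$X_{k+1}=\begin{pmatrix}I&I\\0&I\end{pmatrix}X_k+BU_k+\xi_k,\qquad Y_k=h_{det}(X_k)+\eta_k, \tag{10}$$
where $h_{det}(x,v)=(v,\ x_3-h_M(x_1,x_2))$. We take $\eta_k\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $\xi_k\sim\mathcal N(0,Q)$ with $Q\preceq q^2I$ and $0\le q\le1$.

**Proposition 7.2.** *Under Assumption 3.1, suppose that $h_{det}$ is $\Lambda$-Lipschitz and that $\mu_0$ has finite variance. There is a constant $C$, depending only on $\Lambda/\sigma$ and on this variance, such that the logarithmic MPC for (10) satisfies, for $K\ge\max(T,2)$,*
$$\frac1K\sum_{k<K}E[\Delta_k]\le\frac4\lambda+T\delta+C\lambda T\Big(\frac{\log K}K+\sqrt q\Big).$$

*Proof.* Let $X^0_j$ be the trajectory with zero controls. The difference $X_j-X^0_j$ is a known function of the past controls. Introduce auxiliary observations $Z_j=X^0_j+\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. Let $\hat X^0_j$ be any predictor based on $Z_{1:j-1}$.

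Given the past observations, compare the law of $(Y_j,Z_j)$ given $\Xi$ with the Gaussian law obtained by replacing $X^0_j$ with $\hat X^0_j$. The expected relative entropy between them bounds the conditional mutual information. Hence, under any policy,
$$\mathsf I(\Xi;Y_{1:K})\le\mathsf I(\Xi;Y_{1:K},Z_{1:K})\le\frac12\Big(1+\frac{\Lambda^2}{\sigma^2}\Big)\sum_{j=1}^KE\|X^0_j-\hat X^0_j\|^2 .$$

For $j\le2$, use the prior mean. For $j\ge3$, set $b=\min(\lfloor(j-1)/2\rfloor,\lceil q^{-1/2}\rceil)$, where the second term is infinite if $q=0$. Let $\bar z$ and $\bar z'$ be the averages of the position components of $Z$ over the last $b$ steps and over the $b$ steps before them. Predict
$$\hat v=\frac{\bar z-\bar z'}b,\qquad \hat x=\bar z+\frac{b+1}2\,\hat v .$$
This predictor is exact for noiseless uniform motion. The noises $\zeta$ contribute $O(1/b)$ to its MSE, and the disturbances of the last $2b$ steps contribute $O(q^2b^3)$. Its MSE is therefore $O(1/j+\sqrt q)$, and
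$$\Gamma_K\le C'(1+\log K+K\sqrt q).$$
Assumption 5.1 holds. By concavity of this bound in $K$, the right-hand side of (7) is at most $C'\lambda T\big(1+\log(K+T)+(K+T)\sqrt q\big)$. The result follows. ∎

With $\delta=0$ and the best $\lambda$, the average loss of optimality is
$$O\Big(\sqrt{T\big(K^{-1}\log K+\sqrt q\big)}\Big).$$
The constant is unaffected by flat areas or ambiguities of the map, and the filter may be multimodal. The bound is informative when the process noise is small on the scale of the horizon.

## 8 Conclusion

The estimation error that belongs in the objective and the one that compensates for open-loop planning need not be the same. For bounded discounted costs, the logarithmic error compensates for the missing feedback with an absolute constant. For deterministic dynamics with finitely many initial states, it gives the best worst-case number of suboptimal steps, up to a constant, among estimation errors fixed independently of the system. An MSE term replaces $\log n$ with at least $n$.

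With process noise, our bound pays for all the information collected about the trajectory, and it becomes uninformative when that information arrives quickly. Unbounded costs and approximate filters are not covered.

## Appendix A. Proof of Theorem 4.1

Let $\nu$ be the law of $\Xi$. In this appendix, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\mathrm dy)$.

**Step 1: construction.** Fix a plan $u$. For $j\ge1$ and a value $z$ of $\Xi$, set
$$\psi_j(z)=\sqrt{\rho\big(\cdot,x_j(z,u_{0:j-1})\big)} .$$
This is a nonnegative unit vector. Starting from $w_0=1$, define recursively
$$v_j=\int w_{j-1}(z)\psi_j(z)\,\nu(\mathrm dz),\qquad r_j=\|v_j\|,\qquad \phi_j=v_j/r_j,$$
$$d_j(z)=1-(\psi_j(z),\phi_j)=\tfrac12\|\psi_j(z)-\phi_j\|^2,\qquad w_j(z)=w_{j-1}(z)\,\big(1-4d_j(z)\big)^+ .$$
If $r_j=0$, take for $\phi_j$ a fixed nonnegative unit vector. Put $m_j=\langle\nu,w_j\rangle$. In all cases,
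$$\langle\nu,w_{j-1}d_j\rangle=m_{j-1}-r_j. \tag{11}$$

All the objects with index $j$ depend on the plan only through $u_{0:j-1}$, and they do so measurably. We can therefore generate $\bar Y$ and $\bar U$ recursively, independently of $\Xi$. Start with $\bar U_0=\pi_0$. Given the past, draw $\bar Y_j$ from the density $\phi_j^2$ associated with $\bar U_{0:j-1}$, and set $\bar U_j=\pi_j(\bar Y_{1:j})$.

**Step 2: the lost weight is bounded by the open-loop information.** We claim that, for every plan $u$,
$$1-m_k\le4\,\mathcal I_k(\mu,u). \tag{12}$$

Let $a_j(z,z')=(\psi_j(z),\psi_j(z'))\in[0,1]$. The triangle inequality through $\phi_j$ gives
$$a_j(z,z')\ge1-2d_j(z)-2d_j(z').$$
The product of two numbers in $[0,1]$ is at most their average. Together with $a_j\ge0$, this shows that
$$a_j(z,z')\ge\big(1-4d_j(z)\big)^+\big(1-4d_j(z')\big)^+ .$$
Therefore $\prod_{i<j}a_i(z,z')\ge w_{j-1}(z)w_{j-1}(z')$. Set $A_k=\iint\prod_{j\le k}a_j\,\mathrm d\nu\,\mathrm d\nu$. By telescoping,
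$$1-A_k=\sum_{j=1}^k\iint\Big(\prod_{i<j}a_i\Big)(1-a_j)\,\mathrm d\nu\,\mathrm d\nu\ \ge\ \sum_{j=1}^k\big(m_{j-1}^2-r_j^2\big).$$

Since $1-4d_j\le(1-4d_j)^+\le1-d_j$, equation (11) gives
$$m_{j-1}-m_j\le4(m_{j-1}-r_j),\qquad m_j\le r_j .$$
Consequently $m_{j-1}^2-m_j^2\le4(m_{j-1}^2-r_j^2)$. Summing over $j$, we obtain
$$1-m_k\le1-m_k^2\le4(1-A_k).$$

Under the plan $u$, the density of $Y_{1:k}$ given $\Xi=z$ is $p_z(y_{1:k})=\prod_j\psi_j(z)(y_j)^2$. Let $p=\int p_z\,\nu(\mathrm dz)$. The Cauchy–Schwarz and Jensen inequalities give
$$A_k=\int\Big(\int\sqrt{p_z}\,\nu(\mathrm dz)\Big)^2\mathrm dy_{1:k}\ \ge\ \Big(\iint\sqrt{p_z\,p}\;\nu(\mathrm dz)\,\mathrm dy_{1:k}\Big)^2=\bigg(E^u_\mu\sqrt{\frac{p(Y_{1:k})}{p_\Xi(Y_{1:k})}}\bigg)^2\ \ge\ e^{-\mathcal I_k(\mu,u)} .$$
Thus $1-A_k\le\mathcal I_k(\mu,u)$, which proves (12).

**Step 3: comparison under feedback.** Fix a measurable function $F(z,y_{1:k})$ with values in $[0,1]$, and fix $z$. From now on, $\psi_j,\phi_j,d_j,w_j$ are evaluated at $z$ and at the controls that $\pi$ produces from $y_{1:j-1}$. In particular, they do not depend on $y_j$. Define, for all observation histories,
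$$M_k=F(z,\cdot),\qquad M_{j-1}(y_{1:j-1})=\int M_j(y_{1:j})\,\psi_j(y_j)^2\,\mathrm dy_j .$$
Then $0\le M_j\le1$ and $M_0=E^\pi_\mu[F(\Xi,Y_{1:k})\mid\Xi=z]$.

Fix $y_{1:j-1}$ and put $\sigma_j^2=\int(M_j-M_{j-1})^2\phi_j^2\,\mathrm dy_j$. We use the identity
$$\phi_j^2-\psi_j^2=2\phi_j(\phi_j-\psi_j)-(\phi_j-\psi_j)^2 .$$
The increment $M_j-M_{j-1}$ has zero mean under $\psi_j^2$ and is at least $-M_{j-1}$. By the Cauchy–Schwarz inequality,
$$\int(M_j-M_{j-1})\,\phi_j^2\,\mathrm dy_j\le2\sqrt{2d_j}\,\sigma_j+2d_jM_{j-1}. \tag{13}$$

For $0<\gamma\le1$, let $\Phi(t)=t+\gamma t(1-t)$. On $[0,1]$, one has $t\le\Phi(t)\le t+\gamma/4$ and $0\le\Phi'\le2$. Expanding this quadratic function around $M_{j-1}$ and using (13),
$$\begin{aligned}\int\Phi(M_j)\,\phi_j^2\,\mathrm dy_j&\le\Phi(M_{j-1})+4\sqrt{2d_j}\,\sigma_j+4d_jM_{j-1}-\gamma\sigma_j^2\\&\le(1+4d_j)\,\Phi(M_{j-1})+\frac{8d_j}\gamma .\end{aligned}$$
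The definition of $w_j$ gives $(1+4d_j)w_j\le w_{j-1}$. Multiplying by $w_j$, we get
$$\int w_j\Phi(M_j)\,\phi_j^2\,\mathrm dy_j\le w_{j-1}\Phi(M_{j-1})+\frac2\gamma(w_{j-1}-w_j).$$

Evaluate this along $\bar Y$, take expectations and sum over $j$. Since $F\le w_k\Phi(M_k)+1-w_k$, we obtain
$$E[F(z,\bar Y_{1:k})]\le M_0+\frac\gamma4+\frac3\gamma\,E[1-w_k].$$
Now integrate over $z$. The law of $\bar Y$ does not depend on $z$, so Fubini's theorem and (12) give
$$E[F(\Xi,\bar Y_{1:k})]-E^\pi_\mu[F(\Xi,Y_{1:k})]\le\frac\gamma4+\frac{12\,\bar{\mathcal I}}\gamma,\qquad \bar{\mathcal I}=E[\mathcal I_k(\mu,\bar U)].$$
If $0<4\sqrt{\bar{\mathcal I}}\le1$, the choice $\gamma=4\sqrt{\bar{\mathcal I}}$ makes the right-hand side equal to $4\sqrt{\bar{\mathcal I}}$. If $\bar{\mathcal I}=0$, let $\gamma\to0$. In the remaining case the claimed bound exceeds $1$. Taking the supremum over $F$ ends the proof. ∎

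## Appendix B. Proof of Theorem 5.1

We combine Theorem 4.2 with the usual argument for open-loop feedback control [5], and then sum the information gains as in [13].

Expectations are taken under $\pi^{mpc}$. Write $E_k$ for the expectation given $Y_{1:k}$, and set
$$L_k=L(\mu_k,u^*(\mu_k)),\qquad \ell_k=\ell(\mu_k,U_k),\qquad \iota_k=\iota(\mu_k,U_k).$$
Following $\pi^{mpc}$ until time $k$ and the plan $u^*(\mu_k)$ afterwards is a policy. Hence (3) and Assumption 5.1 give
$$E|L_k|\le1+\lambda\sum_{j\ge0}\alpha^{j+1}\Gamma_{k+j+1}=O(k+1). \tag{14}$$

The plan $u^*(\mu_k)$, with its first control removed, is a candidate at time $k+1$. By (5),
$$L_k\ge\ell_k+\alpha E_k[L_{k+1}]-\alpha\delta .$$
We iterate this inequality. By (14), the remainder $\alpha^jE_k[L_{k+j}]$ tends to zero in $L^1$. The series of the $\alpha^j\ell_{k+j}$ converges in $L^1$ by Assumption 5.1. Using Theorem 4.2, we get almost surely
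$$\sum_{j\ge0}\alpha^jE_k[\ell_{k+j}]\le L_k+\alpha T\delta\le V(\mu_k)+\frac4\lambda+T\delta .$$
The left-hand side equals $J(\mu_k,\pi^{mpc})-\lambda\sum_j\alpha^{j+1}E_k[\iota_{k+j}]$. Therefore
$$\Big(\Delta_k-\frac4\lambda-T\delta\Big)^+\le\lambda\sum_{j\ge0}\alpha^{j+1}E_k[\iota_{k+j}]. \tag{15}$$
By (3), $\sum_{k<K}E[\iota_{k+j}]\le\Gamma_{K+j}$. Taking expectations in (15) and summing over $k<K$ gives (7). ∎

## Appendix C. Proof of Lemma 6.1

Take $\mu$ as the prior and set $m=\langle\mu,s\rangle$. The system has four configurations: *idle*, *reading*, and two absorbing configurations labelled $a=\pm1$.

It starts in the idle configuration, where the controller may wait or move to the reading configuration. There it receives one reading $Y$ of $s$ of strength $\beta$, and its next control selects $a$. All other observations are constant. The stage cost is $\frac12-\frac\beta{16}$ in the idle and reading configurations. In configuration $a$, it is
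$$\tfrac12-\tfrac14\,a\,\big(s(\Theta)-m\big)\in[0,1].$$

Under a plan, $a$ is deterministic, so the expected stage cost after absorption is $\frac12$. A plan that decides to leave the idle configuration at time $t$ has a cost (8) exceeding that of waiting forever by
$$\alpha^{t+2}\frac\beta{16}-\alpha^{t+1}D_G(\mu,s,\beta)>0 .$$
The $G$-MPC therefore waits. Its filter does not change, so it waits forever.

Consider the policy that reads at once and selects $a=Y$. Since
$$E\big[Y(s(\Theta)-m)\big]=\beta(1-m^2)\ge\tfrac34\beta,$$
its expected stage cost after absorption is at most $\frac12-\frac{3\beta}{16}$. Hence $\Delta_k\ge\alpha^2\beta/8\ge\beta/32>\epsilon$ for every $k$. ∎

## Appendix D. Proof of Lemma 6.2

Set $H=\lceil T\rceil$, $r=\lfloor1/(32b^2)\rfloor$ and $p=\beta/128$. Then $r\ge1/(64b^2)$. Since $T\ge2$, we also have $1/8\le\alpha^H\le1/2$.

The prior is $\mu_0$. At each time $tH$, for $t=1,\dots,dr$, the controller may accept or refuse an offer. If it accepts, it receives at time $tH+1$ a reading of $s_{\lceil t/r\rceil}$ of strength $b$, and it pays $p$ at each of the times $tH+1,\dots,tH+H$. There are no other costs or informative observations. A finite clock and a flag recording the last decision make this a problem in $\mathcal M_n$. From any time on, it is optimal to refuse all remaining offers.

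The signs $s_i(\Theta)$ remain independent under every posterior. If the posterior mean of a sign is $m$, a reading $y$ of that sign changes it to $m'=(m+by)/(1+bmy)$. The value $y$ has probability $(1+bmy)/2$, so
$$E[(m'-m)^2]=\frac{b^2(1-m^2)^2}{1-b^2m^2}\le b^2 . \tag{16}$$
Each sign is read at most $r$ times, and its posterior mean is a martingale. Chebyshev's inequality gives the following fact under any policy:

> (∗) Between two given times, and conditionally on the past, the posterior mean of a sign moves by more than $1/4$ with probability at most $16rb^2\le1/2$.

Let $i=\lceil t/r\rceil$, and let $A_t$ be the event $|\langle\mu_{tH},s_i\rangle|\le1/4$. By (∗), $P(A_t)\ge1/2$.

We claim that the $G$-MPC accepts offer $t$ on $A_t$. Take any plan at time $tH$ that refuses it, and compare it with the plan that accepts it and is otherwise identical. Accepting increases the control cost by at most $\alpha p$.

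Fix a later time, and let $\mu'$ be the posterior at that time under the refusing plan. Readings are conditionally independent given $\Theta$, so their order does not affect the posterior. Accepting therefore lowers the expected value of $G$ at that time by $E[D_G(\mu',s_i,b)]$. By (∗), $\mu'$ is $s_i$-balanced with probability at least $1/2$. As $D_G\ge0$, the decrease is at least $\beta/64$.

Summing over later times, the information term in (8) decreases by at least $\alpha\beta/64>\alpha p$. Every minimising plan thus accepts the offer, which proves the claim.

The event $A_t$ is determined at time $(t-1)H+1$. On this event, for each of the $H$ times $k=(t-1)H+1,\dots,tH$, the controller is going to pay for offer $t$, while the optimal policy is not. Hence
$$\Delta_k\ge p\,\alpha^{tH+1-k}(1-\alpha^H)\ge\frac p{16}=2\epsilon .$$
Summing over the $dr$ offers gives $N_\epsilon\ge Hdr/2\ge Td/(128b^2)$. ∎
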